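# A Maximum-Principle Proof of the Beurling-Type Density Criteria for System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlačić, Aubel, and Bölcskei proved that a class of linear time-varying systems with uniformly separated delay-Doppler shifts and $\ell^p$ weights is stably identifiable by a Gaussian probing signal if the upper Beurling class density of its supports is below $1/2$. Their stability constant is linear in the mutual separation of the two supports being compared. We give a short proof of this theorem, valid for $1\le p<\infty$. The weights are estimated directly, by applying the maximum principle to a rational function multiplied by a finite Blaschke product. No interpolation theorem, Weierstrass product, $\bar\partial$-estimate, or duality argument is used. An independent elementary argument gives their converse, for shift-invariant and uniformly separated classes with unrestricted $\ell^p$ weights and probing signals in $M^1(\mathbb R)$.

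## I. Introduction

Whether a linear time-varying system can be determined from its response to a single input was first studied by Kailath [1] and Bello [2], whose criteria limit the area occupied by the spreading function. In radar and multipath communication the spreading function is often modelled as a discrete measure $\mu=\sum_{\lambda\in\Lambda}\alpha_\lambda\delta_\lambda$ on the delay-Doppler plane. The response to a probing signal $x$ is then

$$(\mathcal H_\mu x)(t)=\sum_{\lambda=\tau+i\nu\in\Lambda}\alpha_\lambda\,x(t-\tau)\,e^{2\pi i\nu t},\tag{1}$$

and density takes over the role of area. Aubel and Bölcskei [3] found the threshold $1/2$ for unknown supports inside a fixed lattice. Vlačić, Aubel, and Bölcskei [4] replaced the lattice by a uniform separation condition and obtained a stability bound that holds over a whole class of systems. Our aim is a simpler proof of their main theorem, [4, Thm. 1].

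### A. Sufficiency of the density condition

The difference of two measures in the class lives on the union of their supports. This union has density below $1$, but its points can be arbitrarily close. The interpolation theorem of Seip and Wallstén [5], applied to the union, does not say how stability deteriorates as two points merge. The proof in [4] therefore passes to the dual interpolation problem in the Bargmann-Fock space and reworks the construction of [5]. It matches the union to a lattice, perturbs the Weierstrass $\sigma$-function, and follows the small distance through a long sequence of estimates for infinite products.

The other established route to Fock-space interpolation, due to Berndtsson and Ortega-Cerdà [6], combines singular weights with Hörmander's $\bar\partial$-estimate. Ostrovsky [7] obtained weighted $L^2$ interpolation on non-separated sequences of upper density below $1$. His theorem is the closest precedent we know for Proposition 3 below.

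We estimate the weights without constructing any interpolating function. Up to normalization, they are the residues of a rational function. On a circle of radius about $R$, this function is controlled by the measurement, apart from a remainder carrying a factor of about $e^{-\pi R^2/2}$. Cancelling its poles by a Blaschke product costs a factor of about $e^{\theta\pi R^2/2}$, where $\theta$ bounds the density. For $\theta<1$ the remainder can be absorbed.

The ingredients are classical. The rational function is a rescaled Borel transform of an exponential sum [8, Ch. 5], and the Blaschke product is used as in the usual proof of Jensen's inequality. Encoding the point set in a locally defined weight is in the spirit of [6]. Our contribution is to combine these into one local inequality, Lemma 6, from which the theorem follows by summation.

### B. Necessity of the density condition

The converse, [4, Thm. 2], is derived in [4] from weak limits of sets and two theorems of Gröchenig, Ortega-Cerdà, and Romero [9], one of which is a non-uniform Balian-Low theorem. For completeness we give a direct proof, which also shows that the class need not be weakly closed. It is not needed for sufficiency.

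This proof adapts known ideas. Doubling the support is taken from [4], and strictness comes from a small dilation, as in [9], [10]. The localization is a commutator estimate of Sjöstrand's type [11], and the last step is a dimension count in the tradition of [12], [13]. We do not revisit the recovery theorems of [4].

*Notation.* We identify $\mathbb R^2$ with $\mathbb C$, write $\wedge$ and $\vee$ for minimum and maximum, and let $B_r(a)$ be the closed disk of radius $r$ about $a$. For subsets of $\mathbb C$, set

$$\mathrm{rel}(\Lambda)=\sup_{a\in\mathbb C}\#(\Lambda\cap B_1(a)),\qquad \mathrm{ms}(\Lambda_1,\Lambda_2)=\inf\{|\lambda_1-\lambda_2|:\lambda_j\in\Lambda_j,\ \lambda_1\ne\lambda_2\},$$

and $\mathrm{sep}(\Lambda)=\mathrm{ms}(\Lambda,\Lambda)$, with $\inf\varnothing=\infty$. Throughout, $1\le p<\infty$. The space $\mathscr M^p$ consists of the measures $\mu=\sum_{\lambda\in\Lambda}\alpha_\lambda\delta_\lambda$ with $\mathrm{rel}(\Lambda)<\infty$ and $\|\mu\|_p:=\|\alpha\|_p<\infty$. Those with $\mathrm{sep}(\mathrm{supp}\,\mu)\ge s$ form $\mathscr M^p_s$.

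Let $\pi(\tau+i\nu)y(t)=e^{2\pi i\nu t}y(t-\tau)$, so that $\pi(a)\pi(b)$ is a unimodular multiple of $\pi(a+b)$. With $\varphi(t)=2^{1/4}e^{-\pi t^2}$, we normalize the short-time Fourier transform as

$$\mathcal Vy(z)=e^{\pi i\,\mathrm{Re}z\,\mathrm{Im}z}\langle y,\pi(z)\varphi\rangle.$$

The modulation space $M^p=M^p(\mathbb R)$ has norm $\|y\|_{M^p}=\|\mathcal Vy\|_{L^p(\mathbb C)}$. We use only the following textbook facts [14, Chs. 3 and 11]. The space $M^p$ is complete, $M^1\subset M^p\cap L^2$, and $a\mapsto\pi(a)y$ is continuous into $M^p$ for each $y\in M^p$. Moreover, for $y\in L^2$,

$$|\mathcal V(\pi(a)y)(z)|=|\mathcal Vy(z-a)|,\tag{2}$$

$$e^{\pi|z|^2/2}\,\mathcal Vy(z)\ \text{ is an entire function of }\bar z.\tag{3}$$

## II. Contributions

### A. Identifiability and class density

The following two notions are those of [4]. For $\mu\in\mathscr M^p$ and $x\in M^1$, the series (1) converges unconditionally in $M^p$, as we verify in Section III.

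**Definition 1** (Stable identifiability). A class $\mathscr H\subset\mathscr M^p$ is *stably identifiable* by $x\in M^1$ if there are $C_1,C_2>0$ such that any $\mu_1,\mu_2\in\mathscr H$, with supports $\Lambda_1,\Lambda_2$, satisfy

$$C_1\big(\mathrm{ms}(\Lambda_1,\Lambda_2)\wedge1\big)\|\mu_1-\mu_2\|_p\le\|\mathcal H_{\mu_1}x-\mathcal H_{\mu_2}x\|_{M^p}\le C_2\|\mu_1-\mu_2\|_p.\tag{4}$$

**Definition 2** (Upper Beurling class density). Put $n^+(\Lambda,\ell)=\sup_a\#\big(\Lambda\cap(a+[0,\ell]^2)\big)$. For a collection $\mathcal L$ of subsets of $\mathbb C$, let

$$\mathcal D^+(\mathcal L)=\limsup_{\ell\to\infty}\ \sup_{\Lambda\in\mathcal L}\frac{n^+(\Lambda,\ell)}{\ell^2}.$$

### B. The density criteria

The main theorem is [4, Thm. 1], with the endpoint $p=1$ added.

**Theorem 1** (Sufficiency). *Let $1\le p<\infty$, $s>0$, and $\mathscr H\subset\mathscr M^p_s$. If $\mathcal L=\{\mathrm{supp}\,\mu:\mu\in\mathscr H\}$ has $\mathcal D^+(\mathcal L)<1/2$, then $\mathscr H$ is stably identifiable by $\varphi$.*

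The converse is [4, Thm. 2], again including $p=1$, and without the hypothesis of closure under weak limits.

**Theorem 2** (Necessity). *Let $1\le p<\infty$ and $s>0$. Let $\mathcal L$ be a translation-invariant collection of sets, each of separation at least $s$. If the class*

$$\mathscr H(\mathcal L)^p=\Big\{\sum_{\lambda\in\Lambda}\alpha_\lambda\delta_\lambda:\Lambda\in\mathcal L,\ \alpha\in\ell^p(\Lambda)\Big\}$$

*is stably identifiable by some $x\in M^1$, then $\mathcal D^+(\mathcal L)<1/2$.*

### C. A lower bound without separation

We deduce Theorem 1 from an estimate for a single set, in which each weight is discounted by the distances to its near neighbors.

**Proposition 3.** *Let $0<\theta<1$ and $N\ge0$. Suppose that $\Lambda\subset\mathbb C$ satisfies*

$$\#(\Lambda\cap B_r(a))\le\theta\pi r^2+N\qquad\text{for all }a\in\mathbb C,\ r>0,\tag{5}$$

*and put $\Delta_\Lambda(\lambda)=\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}(|\lambda-\lambda'|\wedge1)$. Then, for $1\le p<\infty$ and $\alpha\in\ell^p(\Lambda)$,*

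$$\big\|\{\Delta_\Lambda(\lambda)\alpha_\lambda\}_{\lambda\in\Lambda}\big\|_p\le C\,\Big\|\sum_{\lambda\in\Lambda}\alpha_\lambda\pi(\lambda)\varphi\Big\|_{M^p},\tag{6}$$

*where $C$ depends only on $\theta$ and $N$.*

For separated $\Lambda$ and $p=2$, this is the dual form of the sufficient condition for interpolation in [5]. That result is therefore reproved here rather than assumed.

## III. Beurling densities and Wiener amalgam norms

We record two standard lemmas, whose short proofs are in the appendix. The first converts class density into a count over disks.

**Lemma 4.** *If $\mathcal D^+(\mathcal L)<\theta$, there is an $N\ge0$ such that every $\Lambda\in\mathcal L$ satisfies (5).*

For $k\in\mathbb Z^2$ let $Q_k=k+[0,1]^2$. The Wiener amalgam norm of a function $g$ on $\mathbb C$ is

$$\|g\|_{W^p}=\Big(\sum_{k\in\mathbb Z^2}\sup_{Q_k}|g|^p\Big)^{1/p}.$$

**Lemma 5.**

*(i) For $y\in L^2\cap M^p$, we have $\|\mathcal Vy\|_{W^p}\le9e^{\pi/2}\|y\|_{M^p}$.*

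*(ii) Let $\Psi\ge0$ be continuous, and suppose that $S=\mathrm{rel}(\Lambda)\|\Psi\|_{W^1}$ is finite. Then $\sum_{\lambda\in\Lambda}\Psi(z-\lambda)\le S$ for all $z$, and*

$$\Big\|\sum_{\lambda\in\Lambda}|c_\lambda|\Psi(\cdot-\lambda)\Big\|_{L^p}\le S\|c\|_p\qquad\text{for }c\in\ell^p(\Lambda).$$

Taking $\Psi=|\mathcal Vx|$ and using (2), we get

$$\Big\|\sum_{\lambda\in\Lambda}\alpha_\lambda\pi(\lambda)x\Big\|_{M^p}\le9e^{\pi/2}\,\mathrm{rel}(\Lambda)\,\|x\|_{M^1}\|\alpha\|_p\tag{7}$$

for finitely supported $\alpha$. Hence the series converges unconditionally for all $\alpha\in\ell^p(\Lambda)$, and (7) continues to hold.

## IV. Proof of Theorem 1

A Gaussian integral gives $\mathcal V(\pi(\lambda)\varphi)(z)=e^{\pi i\,\mathrm{Re}\lambda\,\mathrm{Im}\lambda}K(z,\lambda)$, where

$$K(z,\lambda)=e^{\pi\lambda\bar z-\pi|z|^2/2-\pi|\lambda|^2/2}=e^{-\pi|z-\lambda|^2/2+\pi i\,\mathrm{Im}(\lambda\bar z)}.\tag{8}$$

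Given a finite set $\Lambda$ and complex numbers $c_\lambda$, define

$$F(z)=\sum_{\lambda\in\Lambda}c_\lambda K(z,\lambda),\qquad G(z)=\sum_{\lambda\in\Lambda}\frac{c_\lambda K(z,\lambda)}{z-\lambda},\qquad w(z)=\prod_{\lambda\in\Lambda}\big(|z-\lambda|\wedge1\big).$$

The function $F$ represents the measurement, and the quantity we estimate is $u=w|G|$. The zeros of $w$ cancel the singularities of $|G|$, so $u$ extends to a continuous function on $\mathbb C$ with Gaussian decay. Since $K(\lambda,\lambda)=1$,

$$u(\lambda)=\Delta_\Lambda(\lambda)\,|c_\lambda|\qquad\text{for }\lambda\in\Lambda.\tag{9}$$

**Lemma 6** (Local inequality). *If the finite set $\Lambda$ satisfies (5), then for all $a\in\mathbb C$ and $R>1$,*

$$u(a)\le R^Ne^{\theta\pi R^2/2}\Big(e^{-\pi(R-1)^2/2}\max_{B_R(a)}u+\pi R\max_{B_R(a)}|F|\Big).\tag{10}$$

*Proof.* By continuity we may assume $a\notin\Lambda$. From (8),

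$$K(z+a,\lambda+a)=e^{\pi i\,\mathrm{Im}(a\bar z)}\,e^{\pi i\,\mathrm{Im}(\lambda\bar a)}\,K(z,\lambda).$$

Thus translating $\Lambda$, with a suitable change in the phases of the $c_\lambda$, just translates $|F|$ and $u$. We may therefore take $a=0\notin\Lambda$.

Consider the rational function

$$f(z)=\sum_{\lambda\in\Lambda}\frac{c_\lambda e^{-\pi|\lambda|^2/2}}{z-\lambda},$$

which satisfies $f(0)=G(0)$. Multiply the identity

$$\frac1{z-\lambda}=\frac{e^{-\pi\bar z(z-\lambda)}}{z-\lambda}+\pi\bar z\int_0^1e^{-\pi t\bar z(z-\lambda)}\,dt$$

by $c_\lambda e^{-\pi|\lambda|^2/2}$ and sum over $\lambda$. In view of (8), this gives, for $z\notin\Lambda$,

$$f(z)=e^{-\pi|z|^2/2}G(z)+\pi\bar z\int_0^1e^{-\pi(t-t^2/2)|z|^2}F(tz)\,dt.\tag{11}$$

The exponential under the integral is at most $1$.

We cancel the poles of $f$ in $|z|<R$ with the Blaschke product

$$b(z)=\prod_{\lambda\in\Lambda,\ |\lambda|<R}\frac{R(z-\lambda)}{R^2-\bar\lambda z}.$$

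Let $|z|\le R-1$. Each factor has modulus at most $1$. It also has modulus at most $|z-\lambda|$, because $|R^2-\bar\lambda z|\ge R$. Points with $|\lambda|\ge R$ contribute the factor $1$ to $w(z)$. Hence $|b(z)|\le w(z)\le1$.

Since $bf$ is holomorphic in $|z|<R$, the maximum principle on $B_{R-1}(0)$ and (11) yield

$$|b(0)f(0)|\le e^{-\pi(R-1)^2/2}\max_{B_R(0)}u+\pi R\max_{B_R(0)}|F|.\tag{12}$$

(At points of $\Lambda$ on the boundary circle, the bound on $|bf|$ holds by continuity.) On the other hand, $|\lambda|=(|\lambda|\wedge1)(|\lambda|\vee1)$, so (5) gives

$$\begin{aligned}|b(0)f(0)|&=u(0)\prod_{\lambda\in\Lambda,\ |\lambda|<R}\frac{|\lambda|\vee1}{R}\\&=u(0)\exp\Big(-\int_1^R\#(\Lambda\cap B_r(0))\,\frac{dr}r\Big)\ \ge\ u(0)\,R^{-N}e^{-\theta\pi R^2/2}.\end{aligned}$$

Together with (12), this proves (10). ∎

*Proof of Proposition 3.* Suppose first that $\Lambda$ is finite. Put $y=\sum_\lambda\alpha_\lambda\pi(\lambda)\varphi$ and $c_\lambda=e^{\pi i\,\mathrm{Re}\lambda\,\mathrm{Im}\lambda}\alpha_\lambda$, so that $F=\mathcal Vy$.

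Let $R\ge2$ be an integer. For $a\in Q_k$, the disk $B_R(a)$ is covered by the squares $Q_{k+j}$ with $j\in\{-R,\dots,R\}^2$. Take the supremum of (10) over $a\in Q_k$, and then the $\ell^p$ norm in $k$. This gives

$$\|u\|_{W^p}\le E_R\Big(e^{-\pi(R-1)^2/2}\|u\|_{W^p}+\pi R\,\|F\|_{W^p}\Big),\qquad E_R=(2R+1)^2R^Ne^{\theta\pi R^2/2}.$$

Because $\theta<1$, we can fix $R=R(\theta,N)$ with $E_Re^{-\pi(R-1)^2/2}\le1/2$. As $\|u\|_{W^p}$ is finite, it follows that $\|u\|_{W^p}\le2\pi RE_R\|F\|_{W^p}$.

Each $Q_k$ contains at most $\pi+N$ points of $\Lambda$. By (9) and Lemma 5(i),

$$\big\|\{\Delta_\Lambda(\lambda)\alpha_\lambda\}\big\|_p\le(\pi+N)\|u\|_{W^p}\le18\pi e^{\pi/2}(\pi+N)RE_R\,\|y\|_{M^p},$$

which is (6).

If $\Lambda$ is infinite, every finite $\Lambda'\subset\Lambda$ satisfies (5), and $\Delta_\Lambda\le\Delta_{\Lambda'}$ on $\Lambda'$. Apply the finite case and let $\Lambda'$ increase to $\Lambda$. The right-hand sides converge by (7). ∎

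*Proof of Theorem 1.* Fix $\theta$ with $2\mathcal D^+(\mathcal L)<\theta<1$. By Lemma 4, applied with $\theta/2$, there is an $N$ such that the union of any two members of $\mathcal L$ satisfies (5).

Let $\mu_1,\mu_2\in\mathscr H$ have supports $\Lambda_1,\Lambda_2$. Put $\Lambda=\Lambda_1\cup\Lambda_2$ and write $\mu_1-\mu_2=\sum_{\lambda\in\Lambda}\alpha_\lambda\delta_\lambda$. Since $\mathrm{rel}(\Lambda)\le\pi+N$, the upper bound in (4) follows from (7).

Set $\sigma=(s/2)\wedge1$ and fix $\lambda\in\Lambda$. At most one other point $\lambda'\in\Lambda$ has $|\lambda-\lambda'|<\sigma$. Otherwise $\Lambda$ would contain three points at mutual distances less than $s$, and two of them would lie in the same $\Lambda_j$. If such a $\lambda'$ exists, then one of $\lambda,\lambda'$ lies in $\Lambda_1$ and the other in $\Lambda_2$, so $|\lambda-\lambda'|\ge\mathrm{ms}(\Lambda_1,\Lambda_2)$.

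All remaining factors of $\Delta_\Lambda(\lambda)$ are at least $\sigma$, and at most $\pi+N$ of them differ from $1$. Therefore

$$\Delta_\Lambda(\lambda)\ge\sigma^{\pi+N}\big(\mathrm{ms}(\Lambda_1,\Lambda_2)\wedge1\big).$$

Proposition 3 now gives the lower bound in (4) with $C_1=\sigma^{\pi+N}/C$, which does not depend on $\mu_1,\mu_2$. ∎

## V. Proof of Theorem 2

Fix $p$, $s$, and $x\in M^1$. In this section all coefficient families $c$ are finitely supported, on sets of separation at least $s/4$. Write $Tc=\mathcal V\big(\sum_\lambda c_\lambda\pi(\lambda)x\big)$. For $A>0$, call a set *$A$-stable* if $\|Tc\|_{L^p}\ge A\|c\|_p$ for all $c$ supported on it. This property passes to subsets and, by (2), to translates.

Put $\Phi=|\mathcal Vx|$ and $\Phi_L(z)=\big((|z|/L)\wedge1\big)^{1/p}\Phi(z)$. By Lemma 5(i) and dominated convergence, $\|\Phi_L\|_{W^1}\to0$ as $L\to\infty$. Lemma 5(ii) thus gives

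$$\|Tc\|_{L^\infty}\le C_0\|c\|_p,\qquad\Big\|\sum_\lambda|c_\lambda|\Phi_L(\cdot-\lambda)\Big\|_{L^p}\le\eta(L)\|c\|_p,\tag{13}$$

where $C_0$ and $\eta$ depend only on $p,s,x$, and $\eta(L)\to0$ as $L\to\infty$.

We show that stability survives a slight contraction, and that it forces density at most $1$.

**Lemma 7.** *For each $A>0$ there is a $\gamma\in[1/2,1)$ such that $\gamma\Gamma$ is $A/4$-stable whenever $\Gamma$ is $A$-stable and $\mathrm{sep}(\Gamma)\ge s/2$.*

*Proof.* Choose $L$ with $4\eta(L)\le A/4$. Let $J$ bound the cardinality of subsets of $[0,2L]^2$ of separation at least $s/2$. By uniform continuity, there is a $\gamma\in[1/2,1)$ with

$$\|\pi(\gamma z)x-\pi(z)x\|_{M^p}\le A/(2J)\qquad\text{for }z\in[0,2L]^2.$$

The part of $\gamma\Gamma$ in any translate of $[0,L]^2$ is a translate of $\gamma P$, where $P\subset[0,2L]^2$ is a translate of a subset of $\Gamma$. Since $P$ is $A$-stable and $\#P\le J$, the triangle inequality shows that this part is $A/2$-stable.

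Let $\chi_a$ be the indicator of $L(a+[0,1]^2)$. Then

$$\int_{\mathbb C}\chi_a(z)\,da=1,\qquad\int_{\mathbb C}|\chi_a(\lambda)-\chi_a(z)|^p\,da\le4\big((|z-\lambda|/L)\wedge1\big),$$

the second integral being the area of the symmetric difference of two unit squares. For $c$ supported on $\gamma\Gamma$,

$$|T(\chi_ac)(z)|\le\chi_a(z)|Tc(z)|+\sum_\lambda|c_\lambda|\,|\chi_a(\lambda)-\chi_a(z)|\,\Phi(z-\lambda).$$

Take $L^p$ norms, first in $a$ and then in $z$. Minkowski's inequality and (13) give

$$\frac A2\|c\|_p\le\Big(\int_{\mathbb C}\|T(\chi_ac)\|_{L^p}^p\,da\Big)^{1/p}\le\|Tc\|_{L^p}+4\eta(L)\|c\|_p.$$

The claim follows from the choice of $L$. ∎

**Lemma 8.** *Let $A>0$. A collection $\mathcal G$ of $A$-stable sets of separation at least $s/4$ has $\mathcal D^+(\mathcal G)\le1$.*

*Proof.* Fix $\kappa>1$. For $R>0$ put $\rho=\kappa^2R$ and $m=\lceil\pi\rho^2\rceil$. Suppose that a disk of radius $R$ contains more than $m$ points of some $\Gamma\in\mathcal G$. After a translation, the disk is $B_R(0)$.

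By (3) and linear algebra, there is a $c$ supported on these points, with $\|c\|_p=1$, such that $e^{\pi|z|^2/2}Tc(z)$ vanishes to order at least $m$ at $0$. The Schwarz lemma on $B_\rho(0)$ and (13) give, with $v=|z|^2/\rho^2\le1$,

$$|Tc(z)|\le C_0\,(|z|/\rho)^me^{\pi(\rho^2-|z|^2)/2}\le C_0\,(ve^{1-v})^{\pi\rho^2/2}.$$

For $|z|\le\kappa R$ we have $ve^{1-v}\le q:=\kappa^{-2}e^{1-\kappa^{-2}}<1$. For $|z|>\kappa R$ and $\lambda\in B_R(0)$ we have $\Phi(z-\lambda)=\Phi_{(\kappa-1)R}(z-\lambda)$. Splitting the plane accordingly and using (13), we find

$$A\le\|Tc\|_{L^p}\le C_0(\pi\kappa^2R^2)^{1/p}q^{\pi\rho^2/2}+\eta\big((\kappa-1)R\big).$$

The right-hand side tends to $0$ as $R\to\infty$. So, for large $R$, we have $\#(\Gamma\cap B_R(a))\le m$ for all $\Gamma\in\mathcal G$ and $a\in\mathbb C$.

Integrating over $a$ in a square of side $\ell+2R$ yields $\pi R^2n^+(\Gamma,\ell)\le m(\ell+2R)^2$. Hence $\mathcal D^+(\mathcal G)\le m/(\pi R^2)$. Let $R\to\infty$ and then $\kappa\to1$. ∎

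*Proof of Theorem 2.* For $\Lambda\in\mathcal L$ put $\Gamma_\Lambda=\Lambda\cup(\Lambda+s/2)$. This is a disjoint union of two members of $\mathcal L$, and $\mathrm{sep}(\Gamma_\Lambda)\ge s/2$. Every finitely supported measure on $\Gamma_\Lambda$ is a difference of two members of $\mathscr H(\mathcal L)^p$, one on each part. By (4), all the sets $\Gamma_\Lambda$ are $A$-stable with $A=C_1((s/2)\wedge1)$.

Take $\gamma<1$ from Lemma 7. By Lemma 8, the collection $\{\gamma\Gamma_\Lambda:\Lambda\in\mathcal L\}$ has class density at most $1$. Since

$$n^+\big(\gamma\Gamma_\Lambda,\gamma(\ell+s/2)\big)\ge2\,n^+(\Lambda,\ell),$$

its class density is also at least $2\gamma^{-2}\mathcal D^+(\mathcal L)$. Thus $\mathcal D^+(\mathcal L)\le\gamma^2/2<1/2$. ∎

## Appendix: proofs of auxiliary results

*Proof of Lemma 4.* Choose $\theta'\in(\mathcal D^+(\mathcal L),\theta)$, and then $\ell$ with $n^+(\Lambda,\ell)\le\theta'\ell^2$ for all $\Lambda\in\mathcal L$. The squares of a grid of mesh $\ell$ that meet $B_r(a)$ lie in $B_{r+2\ell}(a)$. Comparing areas gives $\#(\Lambda\cap B_r(a))\le\theta'\pi(r+2\ell)^2$. Since $\theta'<\theta$, this exceeds $\theta\pi r^2$ by at most a constant. ∎

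*Proof of Lemma 5.* (i) By (3), the mean value property, and Hölder's inequality,

$$|\mathcal Vy(0)|\le\frac{e^{\pi/2}}{\pi}\int_{B_1(0)}|\mathcal Vy|\le e^{\pi/2}\|\mathcal Vy\|_{L^p(B_1(0))}.$$

By (2), the same bound holds about every center. Hence $\sup_{Q_k}|\mathcal Vy|\le e^{\pi/2}\|\mathcal Vy\|_{L^p(k+[-1,2]^2)}$. These larger squares cover almost every point nine times, so summing $p$-th powers proves (i).

(ii) We may assume $\Lambda\ne\varnothing$. For fixed $z$ and $k$, at most $\mathrm{rel}(\Lambda)$ points $\lambda\in\Lambda$ satisfy $z-\lambda\in Q_k$. This gives the first bound. Hölder's inequality then yields

$$\Big(\sum_\lambda|c_\lambda|\Psi(z-\lambda)\Big)^p\le S^{p-1}\sum_\lambda|c_\lambda|^p\Psi(z-\lambda).$$

Integrate in $z$ and use $\int\Psi\le\|\Psi\|_{W^1}\le S$. ∎
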